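# Sharp Identifiability Conditions for Hierarchical Latent Attribute Models with an Unknown Q-Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hierarchical latent attribute model (HLAM) explains binary responses through binary skills, a $Q$-matrix linking items to skills, and prerequisite relations among the skills. For the DINA model with both structures unknown, Gu and Xu (2023) gave sufficient identifiability conditions. We find three weaker conditions that are necessary under every hierarchy. They are also sufficient for local identifiability, and for global identifiability among complete models in which every attribute is required by at least two items. Against arbitrary competing HLAMs they remain necessary and sufficient under a matching condition, which every design covered by Gu and Xu's theorem satisfies. Some such restriction is unavoidable, because the unrestricted decision problem is coNP-hard. For a linear hierarchy on $K$ attributes, the shortest identifiable test has exactly $2K+1$ items, where the earlier theorem requires $3K$. We also correct the characterization previously given for a known $Q$-matrix.

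## 1. Introduction

Cognitive diagnosis uses a subject's answers to test items to infer which skills, or attributes, the subject has mastered. In the DINA model (Junker and Sijtsma, 2001), a binary $Q$-matrix lists the attributes that each item requires, and the chance of a correct answer depends on whether all of them are mastered. Skills are often acquired in a prescribed order. An attribute hierarchy (Leighton et al., 2004; Templin and Bradshaw, 2014) records this order and excludes the patterns that violate it. Before the $Q$-matrix and the hierarchy can be learned from data, one needs to know whether the response distribution determines them.

Without a hierarchy, Gu and Xu (2019, 2021) settled this question for known and for unknown $Q$. The work closest to ours is Gu and Xu (2023), whose Theorem 1 allows an arbitrary unknown hierarchy and an unknown $Q$. Its conditions are sufficient, and they are shown to be necessary only for the empty hierarchy. That paper goes on to study necessity with $Q$ held fixed. Ma and Xu (2021) use the same sufficient conditions to establish testability of a hierarchy, and Lee and Gu (2024) study a parametric submodel for the attribute distribution. Lin and Xu (2026) characterize identifiability of $Q$ in noiseless Boolean factor models. For the noisy DINA model they give sufficient conditions that need no identity submatrix. To our knowledge, no exact conditions are available when a nonempty hierarchy, the $Q$-matrix and the noise levels are all unknown.

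This paper provides such conditions. The first concerns how often each attribute is measured in the sparsified $Q$-matrix, defined in Section 2. The required counts are as follows.

| Setting | Singleton | Ancestor | Intermediate | Leaf |
|---|---|---|---|---|
| $Q$ unknown, Gu and Xu (2023, Theorem 1) | 3 | 3 | 3 | 3 |
| $Q$ unknown, exact counts (this paper) | 3 | 2 | 2 | 3 |
| $Q$ known, Gu and Xu (2023, Theorem 2) | 3 | 2 | 1 | 2 |

The second concerns pairs of attributes that we call twins, and it weakens the earlier requirement of distinct columns. A twin pair in which one attribute has no prerequisite always destroys identifiability. Other twins are harmless locally, but their global effect can encode an NP-hard problem.

Our proofs use the parameter-shifting device of Xu (2017). From Gu and Xu (2021, 2023) we take the plan of first putting the competing $Q$-matrix in triangular form and then arguing attribute by attribute. With only two measurements per attribute, the resulting polynomial identities can cancel. The main new step is to classify these cancellations and exclude them by the positivity of the competing model's probabilities.

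Section 2 sets up the model. Section 3 states the results for unknown $Q$, and Section 4 treats known $Q$. Section 5 is a short discussion. The proofs are in the Supplementary Material.

## 2. Model Setup and Examples

Write $[n]=\{1,\dots,n\}$. There are $J$ items and $K$ attributes, with $K$ known. A hierarchy $\mathcal E$ is a strict partial order on $[K]$. If $k\to h$, we call $k$ a *prerequisite* of $h$ and $h$ a *successor* of $k$; indirect relations are included. Following Gu and Xu (2023), an attribute is

- an *ancestor* if it has successors but no prerequisites;
- a *leaf* if it has prerequisites but no successors;
- *intermediate* if it has both;
- a *singleton* if it has neither.

The set $\mathcal A(\mathcal E)$ of admissible patterns consists of the $\alpha\in\{0,1\}^K$ with $\alpha_k\ge\alpha_h$ whenever $k\to h$.

Let $Q=(q_{jk})$ be a $J\times K$ binary matrix with no zero row. The ideal response matrix $\Gamma$ has entries $\Gamma_{j,\alpha}=\prod_k\alpha_k^{q_{jk}}$ for $\alpha\in\mathcal A(\mathcal E)$. In a DINA-based HLAM, a subject has pattern $\alpha\in\mathcal A(\mathcal E)$ with probability $p_\alpha>0$. Given $\alpha$, the responses are independent, with

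$$
\mathbb P(R_j=1\mid\alpha)=\theta_j^+\Gamma_{j,\alpha}+\theta_j^-(1-\Gamma_{j,\alpha}),\qquad 0<\theta_j^-<\theta_j^+<1 .
$$

We use two operations of Gu and Xu (2023), neither of which changes $\Gamma$. Whenever $q_{jh}=1$ and $k\to h$, the *densified* matrix $\mathcal D^{\mathcal E}(Q)$ has a 1 in position $(j,k)$ and the *sparsified* matrix $\mathcal S^{\mathcal E}(Q)$ has a 0 there. Their other entries are those of $Q$. Let $C_k$ and $C_k^\circ$ be the supports of the $k$th columns of these two matrices. Then

$$
C_k^\circ=C_k\setminus\bigcup_{h:\,k\to h}C_h .
$$

We say that item $j$ *requires* attribute $k$ if $j\in C_k$.

An *anchor* of attribute $k$ is an item that requires exactly $k$ and its prerequisites. The design $(Q,\mathcal E)$ is *complete* if every attribute has an anchor. In that case we choose one anchor for each $k$ and number it as item $k$. From then on, "the anchors" are the items in $[K]$. The other items are *non-anchors*, and their rows form the submatrix $Q^\star$.

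**Definition 1.** A design is *regular* if it is complete and $|C_k|\ge2$ for all $k$. In a complete design, two distinct attributes $k,m$ are *twins* if
$$C_k\setminus\{k\}=C_m\setminus\{m\}.$$

Thus twins have the same successors and the same column in $\mathcal D^{\mathcal E}(Q^\star)$. The relation does not depend on the choice of anchors.

A *competitor* of an HLAM is an HLAM $(\bar Q,\bar{\mathcal E},\bar\theta^+,\bar\theta^-,\bar p)$ with $K$ attributes and the same response distribution. The hierarchy $\bar{\mathcal E}$ and the matrix $\bar Q$ are arbitrary, and $\bar Q$ may have zero rows or columns. A competitor *agrees* with the true model if $\bar\theta^\pm=\theta^\pm$ and $(\bar\Gamma,\bar p)$ becomes $(\Gamma,p)$ after merging equal columns of $\bar\Gamma$, adding their proportions, and reordering. The merging is needed because an incomplete competitor can split a latent class into indistinguishable copies; compare the grouped proportions of Gu and Xu (2020) and Lin and Xu (2026).

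**Definition 2.** A design $(Q,\mathcal E)$ is

- *identifiable* if, for every $(\theta^+,\theta^-,p)$, every competitor agrees with the true model;
- *identifiable among regular HLAMs* if the same holds for every competitor whose design is regular;
- *locally identifiable* if, for every $(\theta^+,\theta^-,p)$, there is $\varepsilon>0$ such that every competitor with item parameters within $\varepsilon$ of $\theta^\pm$ agrees with the true model.

The first notion is the joint identifiability of $(\Gamma,\theta^+,\theta^-,p)$ considered in Theorem 1 of Gu and Xu (2023). The local notion places no restriction on $\bar Q$, $\bar{\mathcal E}$ or $\bar p$.

**Example 1.** Let $\mathcal E=\{1\to2\}$, and let $Q$ have rows $10,11,10,11$. Take $p$ uniform, and take $\theta_j^-=0.3$ and $\theta_j^+=0.9$ for all $j$. Now remove the hierarchy, change the second row to $01$, and set

$$
\bar\theta_2^-=0.1,\qquad \bar\theta_4^+=0.78,\qquad 
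(\bar p_{00},\bar p_{01},\bar p_{10},\bar p_{11})=\tfrac1{12}(3,1,3,5),
$$

keeping the other item parameters. The response distribution is unchanged. So two measurements of a leaf do not suffice when $Q$ is unknown.

## 3. Identifiability of $Q$, Attribute Hierarchy, and Model Parameters: Necessity and Sufficiency

Theorem 1 of Gu and Xu (2023) establishes identifiability under the following conditions.

- **A.** The design is complete.
- **B.** $|C_k^\circ|\ge3$ for every $k$.
- **C.** The columns of $\mathcal D^{\mathcal E}(Q^\star)$ are distinct.

We keep Condition A and weaken the other two.

- **B†.** $|C_k^\circ|\ge2$ for every ancestor or intermediate attribute, and $|C_k^\circ|\ge3$ for every leaf or singleton attribute.
- **C†.** No ancestor or singleton attribute has a twin.

### 3.1 The Exact Conditions

**Theorem 1.** *For a DINA-based HLAM with an arbitrary hierarchy, the following are equivalent.*

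1. *Conditions A, B† and C† hold.*
2. *The design is locally identifiable.*
3. *The design is regular, and it is identifiable among regular HLAMs.*

*In particular, Conditions A, B† and C† are necessary for identifiability. When they hold, every regular competitor has the same hierarchy, densified $Q$-matrix, proportions and item parameters as the true model, up to relabeling the attributes.*

**Remark 1.** By Theorem 1, a design that is not regular is never identifiable. The class of competitors in statement 3 therefore contains every identifiable HLAM.

To exclude irregular competitors as well, we use a condition that can be checked by bipartite matching.

- **D.** The attributes that have both a twin and a prerequisite can be assigned distinct non-anchor items, in such a way that the item assigned to $m$ requires only prerequisites of $m$.

**Theorem 2.** *Suppose that Conditions A and D hold. Then the design is identifiable if and only if Conditions B† and C† hold. In that case every competitor has the same densified $Q$-matrix as the true model, and every complete competitor has the same hierarchy and proportions, up to relabeling the attributes.*

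**Corollary 1.**

*(a) A complete design without twins is identifiable if and only if Condition B† holds. This applies to every design satisfying Conditions A and C.*

*(b) Under the linear hierarchy $1\to2\to\dots\to K$, a design is identifiable if and only if $|C_k^\circ|\ge2$ for $k<K$ and $|C_K^\circ|\ge3$. The shortest identifiable test has $2K+1$ items.*

**Remark 2.** Part (a) contains Theorem 1 of Gu and Xu (2023), since B implies B†. It is strictly stronger in two respects. Attributes with successors need only two measurements. Also, equal columns of $\mathcal D^{\mathcal E}(Q^\star)$ are allowed when the two attributes have different sets of successors. For the empty hierarchy, B† and C† reduce to the conditions of Gu and Xu (2021).

**Example 2.** Consider the convergent hierarchy $1\to2\to\{3,4\}\to5\to6$ of Leighton et al. (2004). Only attributes 3 and 4 can be twins, so C† is automatic. Under A and B†, there is a non-anchor requiring only attribute 1 and another requiring exactly attributes 1 and 2, so D holds. Hence identifiability is equivalent to A and B†.

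Twelve items suffice: the six anchors, one more item for each of attributes 1, 2 and 5, two more for attribute 6, and one for attributes 3 and 4 jointly. Conditions A, B and C require at least seventeen.

### 3.2 Designs That Violate Condition D

Theorems 1 and 2 decide identifiability except for designs that satisfy A, B† and C† but not D. The next theorem explains this exception.

**Theorem 3.** *Deciding whether a given design $(Q,\mathcal E)$ is identifiable is coNP-hard. This holds even for designs that satisfy Conditions A, B† and C† and whose hierarchy has no chain of more than three attributes.*

Thus, unless P = NP, no condition that can be checked in polynomial time characterizes identifiability for all designs. The proof also constructs designs that are locally identifiable but not identifiable, so Condition D cannot simply be dropped from Theorem 2.

## 4. Identifiability under a Fixed $Q$-Matrix

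Now suppose that $Q=\mathcal D^{\mathcal E}(Q)$ is known. A competitor must use this matrix, but it may have any distribution $\bar p$ on $\{0,1\}^K$. We call the design *identifiable given $Q$* if the response distribution always determines $\theta^\pm$ and the distribution of the ideal response vector. Theorem 2 of Gu and Xu (2023) states that this is equivalent to Condition A together with the following two conditions.

- **B⋆.** $|C_k^\circ|$ is at least 1 for intermediate attributes, at least 2 for ancestors and leaves, and at least 3 for singletons.
- **C⋆.** No two singleton attributes are twins.

These conditions are not quite sufficient.

**Example 3.** Let $\mathcal E=\{1\to3,\ 2\to3\}$, and let $Q$ have rows $100,010,111,110,111$. Conditions A, B⋆ and C⋆ hold. Take $p$ uniform on the five admissible patterns, with $\theta_j^-=0.3$ and $\theta_j^+=0.9$ for all $j$. Change only

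$$
\bar\theta_1^-=0.1,\qquad\bar\theta_2^-=0.4,\qquad(\bar p_{000},\bar p_{100},\bar p_{010})=(0.18,\,0.30,\,0.12).
$$

These three patterns have ideal response 0 on items 3, 4 and 5. In both models they have total mass $0.6$, and they contribute $0.3$, $0.3$ and $0.126$ to $\mathbb ER_1$, $\mathbb ER_2$ and $\mathbb ER_1R_2$. The two response distributions are therefore equal.

The example also applies to Corollary 1 of that paper. The proofs there take the second item measuring an ancestor to require no other attribute, which B⋆ does not guarantee. The repair is to extend C⋆ to ancestors.

**Theorem 4.** *A design with $Q=\mathcal D^{\mathcal E}(Q)$ is identifiable given $Q$ if and only if Conditions A and B⋆ hold and no two attributes without prerequisites are twins.*

## 5. Discussion

Theorems 1 and 4 show what it costs not to know $Q$. Each intermediate attribute and each leaf needs one more measurement. In addition, an attribute without prerequisites may no longer be the twin of an attribute that has them. These extra requirements have a common cause: a competitor can absorb a change in an anchor's guessing parameter by deleting the prerequisites of its attribute. The results carry over to DINO-based HLAMs by complementing attributes and responses and reversing the hierarchy, as in Gu and Xu (2023).

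We have not characterized identifiability against irregular competitors when Condition D fails. Theorem 3 rules out an efficient general criterion unless P = NP, but one may exist when all classes of twins are small.

---

# Supplementary Material

## S1. Notation and Technical Lemmas

**Failure sets.** As in knowledge space theory (Doignon and Falmagne, 1985), we describe a latent class by a set of items. The *failure set* of an admissible pattern $\alpha$ is

$$\{j:\Gamma_{j,\alpha}=0\}=\bigcup_{k:\,\alpha_k=0}C_k .$$

Since $C_h\subseteq C_k$ whenever $k\to h$, the failure sets form the family $\mathcal F$ of all unions of the columns $C_k$. This family contains $\varnothing$ and $[J]$. Let $\pi$ be the distribution of the failure set, so that $\pi(F)>0$ exactly when $F\in\mathcal F$. Let $X_j=\Gamma_{j,\alpha}$ be the random ideal response. The corresponding objects for a competitor are written $\bar C_k$, $\bar{\mathcal F}$, $\bar\pi$ and $Y_j$.

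Under Condition A,

$$
C_k\cap[K]=\{k\}\cup\{h:k\to h\},\qquad F=\bigcup_{k\in F\cap[K]}C_k\quad\text{for all }F\in\mathcal F. \tag{S1}
$$

Admissible patterns then correspond bijectively to failure sets, and a competitor agrees with the true model exactly when $\bar\theta^\pm=\theta^\pm$ and $\bar\pi=\pi$.

**Comparing two models.** Define $a_j$ and $b_j$ by

$$
\theta_j^-=\bar\theta_j^-+a_j(\bar\theta_j^+-\bar\theta_j^-),\qquad
\theta_j^+=\bar\theta_j^+-b_j(\bar\theta_j^+-\bar\theta_j^-). \tag{S2}
$$

Then $1-a_j-b_j>0$. Put $u_j=a_j(1-X_j)+(1-b_j)X_j$. The variable $(R_j-\bar\theta_j^-)/(\bar\theta_j^+-\bar\theta_j^-)$ has conditional mean $u_j$ in the first model and $Y_j$ in the second. By conditional independence, the response distributions are equal if and only if

$$
\mathbb E\prod_j\phi_j(Y_j)=\mathbb E\prod_j\phi_j(u_j)\quad\text{for all affine functions }\phi_1,\dots,\phi_J. \tag{S3}
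$$

This is a form of the $T$-matrix transformation of Xu (2017). It is equivalent to

$$
\bar\pi(G)=\mathbb E\Big[\prod_{j\in G}(1-u_j)\prod_{j\notin G}u_j\Big]\quad\text{for all }G\subseteq[J]. \tag{S4}
$$

Formula (S4) obtains $\bar\pi$ from $\pi$ by moving signed mass, one item at a time. At item $j$, each set $F\ni j$ sends a fraction $a_j$ of its mass to $F\setminus\{j\}$, and each set $F\not\ni j$ sends a fraction $b_j$ to $F\cup\{j\}$.

For the rest of this section, fix a competitor. Since $X_j$ takes both values, $a_j<\mathbb Eu_j<1-b_j$. Also $\mathbb Eu_j=\mathbb EY_j\in[0,1]$. Hence $a_j<1$ and $b_j<1$. Put

$$c_j=\frac{a_j}{1-b_j},\qquad c_V=\prod_{j\in V}c_j,\qquad c_\varnothing=1 .$$

The numbers $c_j$ and $a_j$ have the same sign.

**Implications.** For $i\notin S$, write $S\Rightarrow i$ if every competing column $\bar C_l$ that contains $i$ meets $S$. In that case $(1-Y_i)\prod_{s\in S}Y_s=0$ almost surely.

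A sequence of distinct items is *free* if no term is implied by the set of its predecessors. Each term of a free sequence lies in a competing column that misses all earlier terms, and these columns are distinct. So **a free sequence has at most $K$ terms**.

A set of items is *thin* if it contains no true column $C_k$.

**Lemma 1.** *Suppose that $S\Rightarrow i$, and that either $S\cup\{i\}$ is thin or $b_i=0$. Then $b_i=0$, and*

$$
\sum_{V\subseteq S}\pi(H\cup V)\,c_V=0\qquad\text{whenever } i\in H\subseteq[J]\setminus S .
$$

*Proof.* Let $H_0$ be a subset of $O=[J]\setminus(S\cup\{i\})$. Let $\chi$ indicate that the true failure set meets $O$ exactly in $H_0$. This indicator is a product of affine functions of the $u_j$, $j\in O$. So (S3) gives $\mathbb E[\chi(1-u_i)\prod_{s\in S}u_s]=0$. After division by $\prod_{s\in S}(1-b_s)$, this reads

$$
b_i\sum_{V\subseteq S}\pi(H_0\cup V)c_V+(1-a_i)\sum_{V\subseteq S}\pi(H_0\cup\{i\}\cup V)c_V=0. \tag{S5}
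$$

If $S\cup\{i\}$ is thin, the choice $H_0=\varnothing$ gives $b_i\pi(\varnothing)=0$. So $b_i=0$ in either case. Now take $H_0=H\setminus\{i\}$. ∎

**Lemma 2.** *Let $i\ne j$. Suppose that $b_i=0$ and that every $F\in\mathcal F$ containing $i$ also contains $j$. Then $a_j\ge0$. If moreover $a_j\ne0$, then $G\setminus\{j\}\in\bar{\mathcal F}$ for every $G\in\bar{\mathcal F}$ containing $i$.*

*Proof.* The factor $1-u_i=(1-a_i)(1-X_i)$ vanishes unless $X_i=0$, and on that event $u_j=a_j$. Hence

$$0\le\mathbb P(Y_i=0,\,Y_j=1)=a_j(1-a_i)\,\mathbb P(X_i=0).$$

For the same reason, (S4) gives $(1-a_j)\bar\pi(G\setminus\{j\})=a_j\bar\pi(G)$ whenever $i,j\in G$. ∎

The remaining lemmas assume Conditions A and B†. Every column then contains the column of a leaf or singleton, which has at least two non-anchors. Hence **every set with at most one non-anchor is thin**.

**Lemma 3.**

*(a) If $k\to h$, then $C_k\setminus C_h$ contains $k$ and a non-anchor. In particular $|C_k|\ge|C_h|+2$.*

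*(b) Suppose that $V\subseteq[K]\setminus C_k$, that $C_k\cup V\in\mathcal F$, and that $|C_m|\ge|C_k|$ for all $m\in V$. Then every member of $V$ is a twin of $k$.*

*Proof.* Part (a) holds because $C_h\subseteq C_k$ and $C_k^\circ\subseteq C_k\setminus C_h$, and because $k$ is the only anchor in $C_k^\circ$.

For (b), first let $m\in V$ have no successor in $V$. By (S1), $C_m\setminus C_k=\{m\}$. Part (a) then excludes $m\to k$, so $k\notin C_m$. Thus $C_m\setminus\{m\}\subseteq C_k\setminus\{k\}$, and the sizes force equality.

Any other $m'\in V$ would be a prerequisite of such an $m$. By (a), $C_{m'}$ would contain a non-anchor outside $C_m$, hence outside $C_k$. This contradicts $C_{m'}\subseteq C_k\cup V$. ∎

**Lemma 4.** *Let $S\subseteq[K]\setminus C_k$. Suppose that every $m\in S$ with $a_m\neq0$ has $|C_m|\ge|C_k|$, and that every twin $m\in S$ of $k$ has $a_m\ge0$. Then*
$$\sum_{V\subseteq S}\pi(C_k\cup V)c_V>0,$$
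*and $S\not\Rightarrow i$ for every $i\in C_k$.*

*Proof.* The term $V=\varnothing$ is positive. By Lemma 3(b), any other nonzero term involves only twins of $k$, so it is positive too. The last claim follows from Lemma 1 with $H=C_k$. ∎

Whenever A and B† hold, we number the attributes so that $|C_1|\ge\dots\ge|C_K|$. By Lemma 3(a), $\min C_k=k$.

**Lemma 5.** *If $(1,\dots,K)$ is free, the competing attributes can be numbered so that $\min\bar C_k=k$ for all $k$. With this numbering:*

*(a) Every nonempty $G\in\bar{\mathcal F}$ is a union of columns $\bar C_l$ with $l\in G$, and it contains $\bar C_{\min G}$.*

*(b) $b_j=0$ for every $j>K$.*

*(c) For $k\le K$, $b_k=0$ unless $\bar C_k=\{k\}$.*

*Proof.* For each $k$, freeness gives a competing column with least element $k$. These are all $K$ competing columns, and (a) follows. For (b), apply Lemma 1 to $[K]\Rightarrow j$. For (c), if $i\in\bar C_k\setminus\{k\}$, apply Lemma 1 to $[k-1]\cup\{i\}\Rightarrow k$. ∎

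## S2. A Key Proposition

**Proposition 1.** *Assume Conditions A and B†. Suppose that a competitor has $a_m\ge0$ for every attribute $m$ that has a twin. Then it agrees with the true model, and $\bar C_k=C_k$ for all $k$ after relabeling. If the competitor is complete, then also $\bar{\mathcal E}=\mathcal E$ and $\bar p=p$.*

*Proof.* The proof has six steps.

**Step 1: triangular form.** Lemma 4 with $S=[k-1]$ shows that $(1,\dots,K)$ is free. Number the competing columns as in Lemma 5. Define

$$d=\min\{|C_k|:\ k\in[K],\ a_k\ne0\},$$

with $d=\infty$ if there is no such $k$.

**Step 2: columns of size at most $d$.** If $|C_k|\le d$, Lemma 4 applies with $S=[K]\setminus C_k$. Therefore each $j\in C_k$ lies in a competing column $\bar C_l$ that misses $S$, and in particular $l\in C_k$. For $j=k$ we have $l\le k$ because $k\in\bar C_l$, and $l\ge k$ because $l\in C_k$. We conclude that

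$$
C_k\subseteq\bigcup_{l\in C_k\cap[K]}\bar C_l\quad\text{and}\quad\bar C_k\cap[K]\subseteq C_k\qquad\text{whenever }|C_k|\le d. \tag{S6}
$$

**Step 3: the possible cancellations.** Suppose that $|C_h|\le d-2$ and $i\in\bar C_h\setminus C_h$. We claim that $|C_h|=d-2$, that $i>K$, and that some anchor $m$ satisfies

$$
C_m=C_h\cup\{m,i\},\qquad |C_m|=d,\qquad b_m=0,\qquad a_i>0. \tag{S7}
$$

Let $S=\{l<h:b_l=0\}\cup\{i\}$. A competing column containing $h$ is either $\bar C_h$, which contains $i$, or some $\bar C_l$ with $l<h$. In the second case $b_l=0$ by Lemma 5(c). Hence $S\Rightarrow h$.

Apply Lemma 1 with $H=C_h$. Since $\pi(C_h)>0$, there is a nonempty $V\subseteq S$ with $C_h\cup V\in\mathcal F$ and $c_V\ne0$. By (S1), $V$ contains an anchor. Let $m$ be the largest one. Then $C_m\setminus C_h\subseteq V$, and this difference contains no anchor except $m$ and no non-anchor except possibly $i$.

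On the other hand, $a_m\neq0$ gives $|C_m|\ge d\ge|C_h|+2$. This forces $i>K$, $C_m=C_h\cup\{m,i\}$ and $|C_m|=d=|C_h|+2$. Since $m\in S\setminus\{i\}$, we have $b_m=0$. Lemma 2 then gives $a_i\ge0$, and $a_i\ne0$ because $i\in V$. The claim is proved.

**Step 4: the cancellations do not occur.** We show that

$$\bar C_h\subseteq C_h\qquad\text{whenever }|C_h|\le d-2. \tag{S8}$$

Suppose that this fails for $h$. Every successor $l$ of $h$ has $|C_l|<d-2$, so Step 3 gives

$$\bar C_l\subseteq C_l\subseteq C_h\qquad\text{whenever }h\to l. \tag{S9}$$

*Case I: $\bar C_h\setminus C_h$ contains two items $i_1\ne i_2$.* Let $m_1,m_2$ be anchors given by (S7) for these items. They are distinct, and we may assume $m_1<m_2$. By Lemma 2, both of the sets

$$G_1=(\bar C_{m_1}\cup\bar C_{m_2})\setminus\{i_2\},\qquad G_2=(\bar C_{m_1}\cup\bar C_h)\setminus\{i_1\}$$

belong to $\bar{\mathcal F}$. Since $\min G_1=m_1$, Lemma 5(a) gives $\bar C_{m_1}\subseteq G_1$. Hence $i_2\notin\bar C_{m_1}$.

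Now $i_2\in G_2$, so $i_2\in\bar C_l\subseteq G_2$ for some anchor $l\in G_2$. By (S6) and (S7), $l$ is $m_1$, $h$, or a successor of $h$. We have just excluded $l=m_1$. The choice $l=h$ fails because $i_1\in\bar C_h\setminus G_2$. A successor of $h$ is excluded by (S9). This is a contradiction.

*Case II: $\bar C_h\setminus C_h=\{i\}$.* By Lemma 5(c), $b_h=0$. Let $S=[K]\setminus C_h$, let $O$ be the set of non-anchors outside $C_h$, and put

$$\Phi=(1-Y_h)\prod_{l\in S}Y_l\prod_{j\in O}(Y_j-a_j).$$

If $\Phi\ne0$, the competing failure set $G$ contains $h$ and misses $S$. Lemma 5(a) and (S9) then give $\bar C_h\subseteq G\subseteq C_h\cup\{i\}$, so

$$\Phi=-a_i\prod_{j\in O\setminus\{i\}}(1-a_j)<0 .$$

Hence $\mathbb E\Phi\le0$. However, $u_j-a_j=(1-a_j-b_j)X_j$, so (S3) gives

$$
\mathbb E\Phi=(1-a_h)\prod_{l\in S}(1-b_l)\prod_{j\in O}(1-a_j-b_j)\sum_{V\subseteq S}\pi(C_h\cup V)c_V .
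$$

This is positive by Lemma 4. The contradiction proves (S8).

**Step 5: $d=\infty$.** Otherwise choose an anchor $k$ with $a_k\ne0$ and $|C_k|=d$, and choose a non-anchor $j\in C_k^\circ$. For every successor $l$ of $k$, Lemma 3(a) and (S8) give $\bar C_l\subseteq C_l$, so $j\notin\bar C_l$. Therefore $S=([K]\setminus C_k)\cup\{k\}$ satisfies $S\Rightarrow j$. With $H=C_k\setminus\{k\}$, Lemma 1 gives

$$\sum_{V\subseteq S}\pi(H\cup V)c_V=0 .$$

The term $V=\varnothing$ vanishes: $H$ contains $j$, while no column of an anchor in $H$ does, so $H\notin\mathcal F$. The term $V=\{k\}$ is nonzero.

Suppose that some other $V$ gives a nonzero term. Then $C_k\cup V\in\mathcal F$, and Lemma 3(b) shows that the nonempty set $V\setminus\{k\}$ consists of twins of $k$. In that case $k$ has a twin, so the hypothesis gives $c_k>0$ and $c_V>0$. Thus all nonzero terms have the same sign, and the sum cannot vanish.

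**Step 6: conclusion.** We now have $a_k=0$ and $\bar C_k\subseteq C_k$ for all $k\le K$. Let $j\in C_k^\circ$. By (S6), $j\in\bar C_l\subseteq C_l$ for some anchor $l\in C_k$, and the definition of $C_k^\circ$ forces $l=k$. So $C_k^\circ\subseteq\bar C_k$. Lemma 5(b,c) now shows that $b_j=0$ for all $j\in[J]$.

Each non-anchor $j$ lies in some $C_k^\circ$, and then $[k-1]\cup\{j\}\Rightarrow k$. Apply Lemma 1 with $H=C_k\setminus\{j\}$, which is not in $\mathcal F$. The identity reduces to $\pi(C_k)c_j=0$, so $a_j=0$.

Hence $\bar\theta^\pm=\theta^\pm$, and (S4) gives $\bar\pi=\pi$. Since $k\in\bar C_k\in\mathcal F$, we also have $C_k\subseteq\bar C_k$, so the columns are equal. Finally, in a complete design $k\to h$ holds exactly when $C_h\subsetneq C_k$, and $\pi$ determines $p$. This proves the last assertion. ∎

**Remark 3.** In proving $\bar\theta^\pm=\theta^\pm$ and $\bar\pi=\pi$, we used the strict positivity of $\bar p$ on $\mathcal A(\bar{\mathcal E})$ only in Case I of Step 4. Under Condition B, (S7) is impossible and that case does not arise. These conclusions then hold for a competitor whose $\bar p$ has arbitrary support.

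## S3. Proof of Theorem 1

### Sufficiency

Assume A, B† and C†. The design is then regular. For a given competitor, it suffices to prove that

$$(1,\dots,K)\text{ is free, and every competing column has at least two items.} \tag{S10}$$

Indeed, Lemma 5(c) then gives $b_l=0$ for all anchors $l$. By C†, an attribute $m$ with a twin has a prerequisite $l$, and Lemma 2 gives $a_m\ge0$. Proposition 1 then yields all the stated conclusions.

**Nearby competitors.** If $\bar\theta^\pm$ is close enough to $\theta^\pm$, then all $a_j$ and $b_j$ are small, and (S4) gives $\mathcal F\subseteq\bar{\mathcal F}$. The set $C_k\in\bar{\mathcal F}$ has least element $k$, so $(1,\dots,K)$ is free. By Lemma 5(a), $\bar C_k\subseteq C_k$ for all $k$, and each $j\in C_k^\circ$ lies in $\bar C_l\subseteq C_l$ for some anchor $l\in C_k$. This forces $l=k$. Thus $C_k^\circ\subseteq\bar C_k$, and (S10) holds.

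**Regular competitors.** Only freeness needs proof. We first record a consequence of Lemma 1.

> $(\ast)$ If attribute $m$ has a prerequisite and $\{m\}\Rightarrow i$, then $a_m=0$, and every $F\in\mathcal F$ containing $i$ contains $m$.

For the first claim, take $H=[J]\setminus\{m\}$, which is not in $\mathcal F$. For the second, take any $H$ containing $i$ but not $m$, and use $c_m=0$.

Suppose that $[k-1]\Rightarrow k$. Let $N$ be the set of twins $m$ of $k$ with $a_m\ne0$. We claim that no competing column $\bar C_l$ contains both $k$ and a member $m$ of $N$.

Suppose that one does. By C†, both $k$ and $m$ have prerequisites. Let $z$ be an anchor of attribute $l$ in the competing design. Every competing column containing $z$ contains $\bar C_l$, so $\{j\}\Rightarrow z$ for every $j\in\bar C_l\setminus\{z\}$. Since $a_m\neq0$, statement $(\ast)$ forces $z=m$. But then $\{k\}\Rightarrow m$, and $(\ast)$ gives $k\in C_m$. This is false for twins.

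The claim shows that $[k-1]\setminus N\Rightarrow k$, which contradicts Lemma 4. So (S10) holds.

### Necessity

Suppose that attribute $k$ has no anchor. The pattern consisting of the prerequisites of $k$ has the same ideal responses as the pattern that also includes $k$. Mass can be moved between these two patterns without changing the response distribution. So A is necessary, as in Proposition 3 of Gu and Xu (2023).

Now assume A, and suppose that B† or C† fails. We construct competitors whose item parameters differ from $\theta^\pm$ but are arbitrarily close to them. The constructions adapt the single-item transformation of Spoto et al. (2012) and the counterexamples of Gu and Xu (2019, 2023), now allowing the hierarchy to change.

For an attribute $k$ chosen below, obtain $\bar{\mathcal E}$ by deleting all relations $l\to k$. Obtain $\bar Q$ from $\mathcal D^{\mathcal E}(Q)$ by replacing row $k$ with the $k$th unit vector. This design is complete, and its columns are

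$$\bar C_k=C_k,\qquad \bar C_l=C_l\setminus\{k\}\quad(l\ne k).$$

It is regular if the true design is, because a changed column $\bar C_l$ contains $l$ and $C_k\setminus\{k\}$. Call $F\in\mathcal F$ *blocked* if it contains the anchor of a prerequisite of $k$. Then

$$\bar{\mathcal F}=\mathcal F\cup\{F\setminus\{k\}:F\text{ is blocked}\}.$$

Take $\pi$ uniform on $\mathcal F$, with mass $w$ on each set. In each case below we specify a few small values $a_j,b_j$, set the others to zero, and define $\bar\theta^\pm$ and $\bar\pi$ by (S2) and (S4). The total mass of $\bar\pi$ is one. For small $\varepsilon>0$, the item parameters are valid and $\bar\pi$ is positive on $\mathcal F$. It remains to check that $F\setminus\{k\}$ receives positive mass for each blocked $F$, and that $\bar\pi$ vanishes outside $\bar{\mathcal F}$.

**Case 1: $C_k^\circ=\{k\}$.** Take $a_k=\varepsilon$. Each $F\in\mathcal F$ containing $k$ sends mass $\varepsilon w$ to $F\setminus\{k\}$. If $F$ is not blocked, this set is the union of the columns of the other anchors in $F$, so it lies in $\mathcal F$.

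**Case 2: $k$ is a leaf or singleton and $C_k=\{k,j\}$.** Take $a_k=\varepsilon$ and $b_j=-\varepsilon$. Group the members $F$ of $\mathcal F$ by $H=F\setminus\{k,j\}$. Let $F_0$ be the union of the columns of the anchors in $H$. By (S1), the group is $\{F_0,\,F_0\cup C_k\}$. There are three possibilities.

- If $k\in F_0$, the group is the single blocked set $H\cup\{k,j\}$. It sends mass $\varepsilon w$ to $H\cup\{j\}$.
- If $k\notin F_0$ and $j\in F_0$, the group is $\{H\cup\{j\},\,H\cup\{k,j\}\}$. Mass moves only within it.
- If $k,j\notin F_0$, the group is $\{H,\,H\cup\{k,j\}\}$. The only set receiving mass is $H\cup\{j\}$, and it receives $\varepsilon w-\varepsilon w=0$.

**Case 3: $k$ and $m$ are twins, and $m$ has no prerequisite.** Take $a_k=\varepsilon$ and $a_m=-\varepsilon/(1+\varepsilon)$, so that $a_k+a_m+a_ka_m=0$. Only sets meeting $\{k,m\}$ send mass. Group them by $H=F\setminus\{k,m\}$, and define $F_0$ as in Case 2. The group consists of $F_0\cup C_k$, $F_0\cup C_m$ and $F_0\cup C_k\cup C_m$, and $m\notin F_0$.

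- If $k\notin F_0$, these are the three unblocked sets $H\cup\{k\}$, $H\cup\{m\}$ and $H\cup\{k,m\}$. The only set outside the group receiving mass is $H$, and it receives $w(a_k+a_m+a_ka_m)=0$.
- If $k\in F_0$, they are the two blocked sets $H\cup\{k\}$ and $H\cup\{k,m\}$. Then $H$ receives $\varepsilon(1+a_m)w>0$, and $H\cup\{m\}$ receives $\varepsilon(1-a_m)w>0$.

Cases 1 and 2 cover every failure of B†, and Case 3 covers every failure of C†. So each of statements 2 and 3 implies statement 1. ∎

## S4. Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Necessity follows from Theorem 1. For sufficiency, fix a competitor, and let $T$ be the set of attributes $m$ that have a twin and satisfy $a_m<0$. By Proposition 1, it suffices to show that $T$ is empty.

Suppose that $m_0\in T$. List the anchors in $([K]\setminus T)\cup\{m_0\}$ in order of nonincreasing column size, placing $m_0$ last among those of its size. Twins have columns of equal size, so no anchor in this list is preceded by a twin belonging to $T$. By Lemma 4 the list is free.

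By C† and D, there are distinct non-anchors $j_m$, $m\in T$, such that $j_m$ requires only prerequisites of $m$. Let $L$ be the set of these items. Every true failure set containing $j_m$ contains $m$. Since $a_m<0$, Lemma 2 gives $b_{j_m}\ne0$.

No item in $L$ requires a leaf or singleton, so $[K]\cup L$ is thin. By Lemma 1, no item of $L$ is implied by other members of $[K]\cup L$. Appending $L$ to the list therefore gives a free sequence of length

$$(K-|T|+1)+|T|=K+1,$$

which is impossible. ∎

*Proof of Corollary 1.* Without twins, C† and D hold vacuously, and Condition C excludes twins. This gives (a). Under a linear hierarchy, every sparsified row is a unit vector. Hence the stated counts imply A, and $J=\sum_k|C_k^\circ|$. There are no twins, because distinct attributes have different sets of successors. So (b) follows from (a) and the necessity of A. ∎

## S5. Proof of Theorem 3

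We reduce from the following NP-complete problem (Garey and Johnson, 1979): given a graph with $n$ vertices and $r\ge1$ edges, and an integer $1\le s\le n$, decide whether the graph has an independent set of size $s$. We may assume that no vertex is isolated. Put $\mu=4r$ and $M=4\mu$. For a vertex set $U$, let $\delta(U)$ be the sum of its degrees, and let $e(U)$ be the number of edges inside it.

**Step 1: the design.** The attributes and items are as follows.

- There is a root attribute $o$, with $\mu(2s-1)$ items that require only $o$.
- Each vertex $v$ is an attribute with $o\to v$. There are $\mu(4\deg v-2)$ items that require exactly $o$ and $v$. These items form $C_v^\circ$.
- Each edge $e=\{u,v\}$ has a set $W_e$ of $3M$ leaves, split into groups $W_{e,u}$, $W_{e,v}$ and $W_{e,uv}$ of size $M$. Apart from $o$, their prerequisites are $u$, $v$, and both $u$ and $v$, respectively. Each leaf has one anchor. Two further *edge items* require all the leaves in $W_e$.

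Thus $K=1+n+3Mr$, and the design has polynomial size. Two attributes are twins exactly when they lie in the same $W_e$. Conditions A, B† and C† hold. We show that the design is identifiable if and only if the graph has no independent set of size $s$.

**Step 2: if there is no such set, the design is identifiable.** Fix a competitor, and let $T$ be the set of leaves $m$ with $a_m<0$. By Proposition 1, it suffices to show that $T$ is empty. Suppose that it is not.

Let $U$ be the set of vertices that are prerequisites of members of $T$. Put $t_e=|T\cap W_e|$ and $L=C_o^\circ\cup\bigcup_{v\in U}C_v^\circ$. List, in this order:

1. the anchors in $T\cap W_e$, for all edges with $t_e>3M/2$;
2. the anchors in $W_e\setminus T$, for all other edges;
3. the items in $L$.

The list contains no edge item, so it is thin. We claim that it is free.

Suppose that a term of the first part is implied by its set $S\subseteq T$ of predecessors. Apply Lemma 1 with $H=[J]\setminus S$. Since $H$ contains the anchor of $o$, only $V=S$ contributes, and we get $c_S=0$. This is false. Terms of the second part are not implied by their predecessors, by Lemma 4. Every $j\in L$ has $b_j\ne0$ by Lemma 2, so Lemma 1 handles the third part.

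The list therefore has at most $K$ terms. This gives

$$|L|\le1+n+\sum_e\min(t_e,\,3M-t_e).$$

The summand for $e$ is at most $0$, $M$ or $3M/2$ when $e$ has zero, one or two endpoints in $U$. So the sum is at most $4\mu\delta(U)-2\mu e(U)$. Also $|L|=\mu(2s-1)+4\mu\delta(U)-2\mu|U|$. Hence

$$\mu(2s-1)-2\mu\big(|U|-e(U)\big)\le n+1 .$$

Deleting one endpoint of each edge inside $U$ leaves an independent set, so $|U|-e(U)\le s-1$. It follows that $\mu\le n+1$. This contradicts $\mu=4r\ge2n>n+1$.

**Step 3: a competing design from an independent set.** Let $U$ be independent with $|U|=s$. Call an edge *active* if it meets $U$. There are $\delta=\delta(U)\le r$ active edges. We write each as $e=\{u,v\}$ with $u\in U$ and $v\notin U$.

For an active edge, fix a perfect matching between $W_{e,u}$ and $W_{e,uv}$. Let $\mathcal G_e$ be the family of all unions of the following $M+2$ sets: the $M$ matched pairs, $W_{e,u}$, and $W_{e,uv}$. It contains every subset of $W_{e,u}\cup W_{e,uv}$ that includes one of these two groups entirely. The *trace* of a set at $e$ is its intersection with $W_{e,u}\cup W_{e,uv}$.

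Assign the values $(a_j,b_j)$ as follows.

- $(0,0)$ on $C_v^\circ$ for $v\notin U$, and on $W_{e,uv}$ for active $e$.
- $(-\tfrac12,0)$ on $W_{e,u}$ for active $e$.
- $(\tfrac13,\tfrac13)$ on all other items, which we call *loose*.

Take $\bar\theta_j^-=0.4$ and $\bar\theta_j^+=0.6$. Then (S2) defines valid true item parameters, and they differ from $\bar\theta^\pm$.

The competing columns are:

- the set $\{j\}$, for each loose item $j$;
- the $M+2$ generators of $\mathcal G_e$, for each active edge $e$;
- the set $C_v^\circ\cup\bigcup_{e\ni v,\ e\text{ active}}W_{e,uv}$, for each $v\notin U$.

Their number is

$$
\big[\mu(2s-1)+(4\mu\delta-2\mu s)+2r+(3Mr-2M\delta)\big]+(M+2)\delta+(n-s).
$$

This equals $3Mr+n-s+(2r+2\delta-\mu)$, which is less than $K$. Repeat columns to reach $K$, and take $\bar{\mathcal E}=\varnothing$.

A set $G$ lies in $\bar{\mathcal F}$ exactly when the following three conditions hold. For each $v\notin U$, it contains all or none of $C_v^\circ$. Its trace at each active edge $e$ lies in $\mathcal G_e$. That trace contains $W_{e,uv}$ whenever $C_v^\circ\subseteq G$.

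**Step 4: the true proportions.** For each active edge, choose a distribution $\gamma_e$ with support $\mathcal G_e$ and $\gamma_e(\varnothing)>3/4$. Draw a set from $\gamma_e$, and delete each of its elements in $W_{e,u}$ independently with probability $1/3$. Let $\rho_e$ be the law of the result. It is positive on all subsets of $W_{e,u}\cup W_{e,uv}$. The move with $a_j=-1/2$ inverts this deletion, because

$$\tfrac13+\tfrac23\big(-\tfrac12+\tfrac32z\big)=z .$$

So (S4) carries $\rho_e$ to $\gamma_e$.

Let $\beta$ be an admissible pattern on the root and the vertices. Given $\beta$, let the sets $W_e$ be independent, and let each leaf whose prerequisites are mastered be mastered independently with probability $1/2$. We make one exception. If $e$ is active and both its endpoints are mastered, the set of unmastered leaves in $W_{e,u}\cup W_{e,uv}$ has law $\rho_e$, independently of $W_{e,v}$.

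Let $\bar\pi_\beta$ be the signed measure obtained from this conditional law by (S4). It is a product over the edges and over the root and vertex items. A loose item has positive weights $1/3$ and $2/3$ on its two outcomes, whatever its true ideal response. So the factor of an inactive edge is positive everywhere. For an active edge there are three cases.

*(i) $u$ is not mastered.* The factor vanishes unless the trace contains $W_{e,uv}$.

*(ii) $u$ is mastered and $v$ is not.* Each item of $W_{e,u}$ gets weights $1/4$ and $3/4$. The factor is positive when the trace contains $W_{e,uv}$, and zero otherwise.

*(iii) Both are mastered.* Condition on the mastery pattern in $W_{e,v}$. For an outcome $y$ on the two edge items, let $\kappa_0(y)$ and $\kappa_1(y)$ be its weights when their true ideal response is 0 and 1, respectively. Both weights lie in $[1/9,4/9]$. The joint weight of a trace $G'$ and the outcome $y$ is $\gamma_e(G')\kappa_0(y)$, except when all of $W_{e,v}$ is mastered and $G'=\varnothing$. In that case it is

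$$
\gamma_e(\varnothing)\kappa_0(y)+\rho_e(\varnothing)\big(\kappa_1(y)-\kappa_0(y)\big)\ \ge\ \big(\gamma_e(\varnothing)-\tfrac34\big)\kappa_0(y)>0 .
$$

So the factor is positive when the trace lies in $\mathcal G_e$, and zero otherwise.

It follows that every $\bar\pi_\beta$ vanishes outside $\bar{\mathcal F}$. Call $\beta$ *good* if it masters $o$ and all of $U$. For good $\beta$, case (i) does not occur. Then $\bar\pi_\beta$ is nonnegative, and it is positive at every $G\in\bar{\mathcal F}$ for which $\{v\notin U:C_v^\circ\subseteq G\}$ is the set of vertices that $\beta$ lacks. Each $G\in\bar{\mathcal F}$ arises in this way from a good $\beta$.

Give the good patterns equal weights, and give the other patterns sufficiently small positive weights. Then $p$ is positive on $\mathcal A(\mathcal E)$, and $\bar\pi$ is a probability distribution with support exactly $\bar{\mathcal F}$. Spread each mass $\bar\pi(G)$ evenly over the competing patterns with failure set $G$. This gives a competitor with different item parameters, so the design is not identifiable. ∎

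## S6. Proof of Theorem 4

**Necessity.** Condition A is necessary as in Section S3. If $k$ has no prerequisite, the competing design constructed there is the true design. Cases 1–3 therefore exclude an ancestor with $|C_k^\circ|=1$, a singleton with $|C_k^\circ|\le2$, and twins that both lack prerequisites. For a leaf with $C_k=\{k\}$, take $b_k=\varepsilon$. This moves mass from $F$ to $F\cup\{k\}$, which is again in $\mathcal F$. The requirement on intermediate attributes follows from A.

**Sufficiency.** Any competing distribution $\bar\pi$ vanishes outside $\mathcal F$. So Lemma 1 and (S5) hold with $\Rightarrow$ defined by the true columns. Under A and B⋆, every column contains a non-anchor, and $|C_l|\ge3$ whenever $l$ has no prerequisite.

**Step 1.** If $l\to k$, then $\{k\}\Rightarrow l$ and $\{k,l\}$ is thin. Lemma 1 with $H=[J]\setminus\{k\}$ gives $a_k=0$. Thus an anchor with $a_k\ne0$ has no prerequisite.

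**Step 2.** For $j>K$, let $S_j=\{k\in[K]:j\in C_k^\circ\}$. Then $S_j\Rightarrow j$, and $C_m\cap S_j=\{m\}$ for each $m\in S_j$. Apply (S5) with $H_0=\varnothing$. A nonzero term with $m\in V$ would have $a_m\ne0$ and $C_m\subseteq\{m,j\}$. By Step 1, this contradicts $|C_m|\ge3$. Since $\pi(\{j\})=0$, we obtain $b_j=0$.

**Step 3.** Suppose that some anchor has $a_m\ne0$, and choose one with $|C_m|$ smallest. It has no prerequisite, so there is a non-anchor $j\in C_m^\circ$. Apply Lemma 1 to $S_j\Rightarrow j$ with $H=C_m\setminus\{m\}$. The term $V=\varnothing$ is zero and the term $V=\{m\}$ is not. Hence another nonzero term involves an anchor $m'\ne m$. It satisfies $a_{m'}\ne0$ and

$$C_{m'}\setminus\{m'\}\subseteq C_m\setminus\{m\}.$$

By the choice of $m$, equality holds. So $m$ and $m'$ are twins without prerequisites, a contradiction. Thus $a_k=0$ for all anchors.

**Step 4.** For $j>K$, choose an attribute $l$ without prerequisites such that $j\in C_l$. Then $\{j\}\Rightarrow l$ and $\{j,l\}$ is thin. Lemma 1 with $H=[J]\setminus\{j\}$ gives $a_j=0$. Together with Step 2, this shows that $u_j=X_j$.

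Finally, for an anchor $k$, choose a non-anchor $j\in C_k$. Then

$$0=\mathbb E[Y_j(1-Y_k)]=\mathbb E[X_j(1-u_k)]=b_k\,\mathbb P(X_j=1),$$

so $b_k=0$. All $a_j$ and $b_j$ vanish. Hence $\bar\theta^\pm=\theta^\pm$, and (S4) gives $\bar\pi=\pi$. ∎
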